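# NUMBER OF CONES AND NUMBER OF CUTS IN CONCAVE MINIMIZATION BY REGULAR BISECTION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Tuy and Thai [16] treat the problem

$$\text{Minimize } f(x),\ \text{ s.t. } x\in D, \tag{1}$$

with $f$ concave and $D\subset\mathbb R^n$ compact and convex, by bisecting cones issuing from an interior point of $D$. The earlier algorithm of Thoai and Tuy [15] solves a linear program in each cone. Tuy and Thai instead draw a single supporting hyperplane, and they remark that a second hyperplane may be used to cut off the worst vertex left by the first. They prove convergence, without a rate. Cones and cuts are combined in another way in [8].

One may equally well draw a third hyperplane, and a fourth. If there is no limit, no cone is ever split and the method becomes an outer approximation method. How many cuts should a cone receive before it is split?

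We answer this question for fixed $n$, without any smoothness assumption. Put $d=n-1$, let $\varepsilon$ be the tolerance, and allow $p\le\varepsilon^{-d/2}$ cuts per cone. If the bisection is regular, meaning that the simplices do not flatten, then the worst-case number of cones over suitably normalized problems has the exact order

$$\Psi(\varepsilon,p)=\frac{\varepsilon^{-d/2}}{p}+\sum_{1\le r<d/2}\big(\varepsilon p^{2/r}\big)^{-(d-r)}. \tag{2}$$

The worst-case number of cuts has order $p\Psi(\varepsilon,p)$. Neither order can be lowered by choosing the $p$ hyperplanes differently, or by any other exhaustive bisection rule fixed in advance.

The benchmark is the order $\varepsilon^{-d/2}$ of Dudley's theorem on polyhedral approximation [7]. With one cut per cone, the method attains it for $n\le3$ but needs $\varepsilon^{-(n-2)}$ cones for $n\ge4$. With $\varepsilon^{-d/18}$ cuts per cone, the ninth root of Dudley's number, the total number of cuts has Dudley's order in every dimension. The exponent $d/18$ is exact when $3$ divides $d$. These counts do not include the work of listing vertices within a cone.

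Rates of Dudley's order are known for the planar sandwich algorithm [14] and for adaptive polyhedral approximation without subdivision [9]. Cuts for smooth functions are counted in [12]. The closest work is the study by Arya, da Fonseca and Mount [2] of *SplitReduce*, which divides cubes until $p$ halfspaces approximate a convex body within each of them. For $p=\varepsilon^{-d/\alpha}$ they obtain storage $O(\varepsilon^{-d/2})$ when $\alpha\le8$. For general $\alpha$ their upper and lower bounds differ, and a tight analysis is stated as an open problem in [3]. Our argument also settles this problem (Section 5).

Two ideas are taken from these authors: the use of Mahler's inequality [2, 4], and the use of cylinders as bad examples [2]. The main new step is to charge each split cone to one of the Hessian measures of the gauge of $D$.

## 2. THE METHOD WITH $p$ CUTS PER CONE

Fix $n\ge2$ and $R\ge2n$, and let $B$ be the closed unit ball of $\mathbb R^n$. Call (1) *admissible* if

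$$B\subset D\subset RB$$

and $f$ is concave on $\mathbb R^n$, with Lipschitz constant $1$ on $2RB$. By John's theorem, any problem with $\operatorname{int}D\ne\emptyset$ takes this form after an affine change of variables and a scaling of $f$. The gauge $\varphi$ of $D$ is then 1-Lipschitz, and $\varphi(x)\ge|x|/R$. For $v\ne0$ write $z(v)=v/\varphi(v)\in\partial D$.

Let $T$ be a regular simplex circumscribed about $B$, so that $1\le|v|\le n$ on $\partial T$. The initial cones are spanned by the facets of $T$. Every later cone is spanned by a $d$-simplex lying in a facet, called its *base*.

The *record* $\gamma$ is the least value of $f$ found so far on $D$. Initially it is the least value at the points $z(s)$, where $s$ is a vertex of $T$. By concavity, $\gamma\le f(0)$.

Each cone $M$ receives a lower bound $\alpha(M)$ for $f$ on $D\cap M$. We let $\mu(M)$ be the largest value of $\alpha$ on $M$ and its ancestors. The cone is deleted if $\mu(M)\ge\gamma-\varepsilon$, and is split otherwise. Cones may be examined in any order. When none is left, the record is within $\varepsilon$ of the optimum.

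*Splitting.* A side of the base is divided at its midpoint. We call the rule

- *prescribed*, if the choice of the side does not depend on $D$ or $f$;
- *exhaustive*, if the diameters tend to zero along every infinite nested sequence of bases;
- *regular*, if for some constant $A$ every base obtained by $k$ bisections has diameter at most $A2^{-k/d}$.

The longest-side rule of [16], with ties broken in advance, is prescribed and exhaustive [16, Lemma 1]. For $n\le3$ it is also regular, since the angles of the triangles stay bounded below [13]. In every dimension, Maubach's rule [11] is prescribed and regular: $d$ rounds of it divide a Kuhn simplex into congruent copies of half its size.

*Bounding.* A *cut at* $v\in\partial T$ is a halfspace $\{x:\langle t,x\rangle\le1\}$ with $t\in\partial\varphi(v)$. These are exactly the halfspaces supporting $D$ at $z(v)$. Given a cone $M$ with base $S$, choose any $v^1\in S$ and do the following for $j=1,\dots,p$.

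1. Take any cut $H_j$ at $v^j$, with normal $t^j$, and put $\Delta_j=M\cap H_1\cap\dots\cap H_j$.
2. If $\Delta_j$ is bounded, let $\bar z$ be a vertex at which $f$ attains its minimum $\alpha_j$ on $\Delta_j$. Stop if $\bar z=0$; otherwise let $v^{j+1}\in S$ lie on the ray through $\bar z$. If $\Delta_j$ is unbounded, put $\alpha_j=-\infty$ and choose $v^{j+1}\in S$ on a ray from $0$ contained in $\Delta_j$.
3. Update the record with $f(z(v^{j+1}))$. Stop if $\alpha_j\ge\gamma-\varepsilon$.

The last $\alpha_j$ computed is $\alpha(M)$. We call this the *iterated bound*. For $p=1$ it is the bound of [16, Section 3]. For $p=2$ it is that of [16, Remark 1], except that our second hyperplane also supports $D$.

More generally, a *$p$-halfspace bound* is one in which $\alpha(M)$ does not exceed the infimum of $f$ over the intersection of $M$ with at most $p$ closed halfspaces containing $D\cap M$. These halfspaces may be chosen in any way. A halfspace is counted once for each cone that uses it.

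Below, $C$ and $c$ denote positive constants, not always the same, that do not depend on $D$, $f$, $\varepsilon$ or $p$. In Theorem 1 they depend only on $n$, $R$ and, in part (a), $A$.

**THEOREM 1.** *Let $0<\varepsilon\le1$, and let $p$ be an integer with $1\le p\le\varepsilon^{-d/2}$.*

*(a) With a regular rule and the iterated bound, every admissible problem is solved with at most $C\Psi(\varepsilon,p)$ cones and $Cp\Psi(\varepsilon,p)$ cuts.*

*(b) For every prescribed exhaustive rule there is an admissible problem, depending on the rule and on $\varepsilon$ and $p$, on which every $p$-halfspace bound requires at least $c\Psi(\varepsilon,p)$ cones and $cp\Psi(\varepsilon,p)$ halfspaces. Its feasible set is a polytope.*

**COROLLARY.** *Use a prescribed regular rule and the iterated bound, with $1\le p=p(\varepsilon)\le\varepsilon^{-d/2}$. For $n\le3$ the worst-case number of cuts is always of order $\varepsilon^{-d/2}$. For $n\ge4$ it has this order if and only if $p\,\varepsilon^{\tau}$ stays bounded away from zero, where*

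$$\tau=\max_{1\le r<d/2}\frac{r(d-2r)}{2(2d-3r)}=\frac d{18}-\min_{1\le r<d/2}\frac{(d-3r)^2}{9(2d-3r)} .$$

**Proof.** The $r$-th term of the sum in (2) is $O(\varepsilon^{-d/2}/p)$ exactly when $p^{(2d-3r)/r}\ge c\,\varepsilon^{-(d-2r)/2}$. ∎

For example, in $\mathbb R^4$ the number of cones has order $\varepsilon^{-3/2}p^{-1}+\varepsilon^{-2}p^{-4}$, and $\tau=1/6$.

## 3. UPPER ESTIMATE FOR THE NUMBER OF CONES

Identify the hyperplane of a facet of $T$ with $\mathbb R^d$, taking the centre of the facet as origin. The restriction $\psi$ of $\varphi$ to this hyperplane is convex and 1-Lipschitz. We write $B(x,h)$ for closed balls and $|E|$ for volume.

Say that $v^1,\dots,v^k$ form a *$\delta$-chain* if there are affine functions $\ell_i\le\psi$ such that

$$\ell_i(v^i)=\psi(v^i),\qquad \psi(v^j)-\ell_i(v^j)\ge\delta\quad(i<j).$$

Separation of this kind between successive cuts is also used in [12].

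**LEMMA 1.** *Under the iterated bound, the base of every split cone contains a $\delta$-chain of $p+1$ points, where $\delta=\varepsilon/(2R^2)$.*

**Proof.** A stop in step 2 or 3 leads to deletion, because the record never increases and never exceeds $f(0)$. So for a split cone all of $v^1,\dots,v^{p+1}$ are defined, and

$$\alpha_j<f(z(v^{j+1}))-\varepsilon\qquad(j=1,\dots,p).$$

Fix $j$, and put $v=v^{j+1}$ and $g=\max_{i\le j}\langle t^i,v\rangle$. It suffices to show that $\varphi(v)-g\ge\delta$.

If $g\le\varphi(v)/2$, then $\varphi(v)-g\ge1/(2R)\ge\delta$. Otherwise the ray through $v$ leaves $\Delta_j$. Hence $\Delta_j$ is bounded and $\bar z=v/g\in2D$. The Lipschitz condition gives

$$\varepsilon<|\bar z-z(v)|=\frac{|v|\,(\varphi(v)-g)}{g\,\varphi(v)}\le2R^2(\varphi(v)-g).\qquad∎$$

In the next three lemmas, $\psi$ is an arbitrary convex 1-Lipschitz function on $\mathbb R^d$. We use Mahler's inequality in the following form: $|V|\,|V^\circ|\ge c$ for every convex body $V\subset\mathbb R^d$ with $0$ in its interior, where $V^\circ$ is the polar body (see [4, Lemma 5]).

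**LEMMA 2.** *Suppose $B(x,h)$ contains a $\delta$-chain of $k$ points. Put $\lambda=\delta/h^2$ and $u=\psi+\frac\lambda2|\cdot|^2$. Then*

$$k^2\le C\,h^d\delta^{-d}\,\big|\partial u(B(x,2h))\big| .$$

**Proof.** Let $\Gamma$ be the graph of $\partial u$, with points written $a=(x_a,y_a)$. Since $u$ is finite and strongly convex, both projections of $\Gamma$ are onto $\mathbb R^d$, and

$$m(a,b):=\langle x_b-x_a,\,y_b-y_a\rangle\ge\lambda|x_b-x_a|^2 .$$

Adding the subgradient inequalities around a cycle of three points $a,b,b'\in\Gamma$ gives

$$\langle y_b-y_a,\,x_{b'}-x_a\rangle\le m(a,b)+m(a,b'). \tag{3}$$

The chain yields points $a_i=(v^i,\nabla\ell_i+\lambda v^i)\in\Gamma$. For $i\ne j$,

$$m(a_i,a_j)\ge\big[\psi(v^j)-\ell_i(v^j)\big]+\big[\psi(v^i)-\ell_j(v^i)\big]\ge\delta .$$

Put $w(a,b)=(m(a,b)+\delta)/5$, and consider the closed convex sets

$$V_a=\{\xi:\langle\xi,y_b-y_a\rangle\le w(a,b)\ \text{ for all } b\in\Gamma\},$$
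$$W_a=\{\eta:\langle\eta,x_b-x_a\rangle\le w(a,b)\ \text{ for all } b\in\Gamma\}.$$

*Disjointness.* Suppose $x_a+\xi=x_b+\xi'$ with $\xi\in V_a$ and $\xi'\in V_b$. Then

$$m(a,b)=\langle\xi,y_b-y_a\rangle+\langle\xi',y_a-y_b\rangle\le2w(a,b),$$

so $m(a,b)\le2\delta/3$. Thus the sets $x_{a_i}+V_{a_i}$ are pairwise disjoint. By the same argument, so are the sets $y_{a_i}+W_{a_i}$.

*Location.* Given $\xi\in V_a$, choose $b$ with $x_b=x_a+\xi$. Then $m(a,b)\le w(a,b)$, so $m(a,b)\le\delta/4$ and $|x_b-x_a|\le h/2$. Given $\eta\in W_a$, the choice $y_b=y_a+\eta$ leads to the same inequalities. Therefore

$$x_{a_i}+V_{a_i}\subset B(x,2h),\qquad y_{a_i}+W_{a_i}\subset\partial u(B(x,2h)).$$

*Volume.* The polar $V_a^\circ$ is the closed convex hull of the vectors $(y_b-y_a)/w(a,b)$. The right side of (3) is at most $25\,w(a,b)\,w(a,b')/\delta$. Hence

$$\tfrac{\delta}{25}V_a^\circ\subset W_a .$$

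Both $V_a$ and $W_a$ are bounded, so $V_a$ is a convex body with $0$ in its interior. Mahler's inequality gives $|V_a||W_a|\ge c\delta^d$.

By the Cauchy–Schwarz inequality,

$$c\,k^2\delta^d\le\Big(\sum_i\sqrt{|V_{a_i}||W_{a_i}|}\Big)^2\le|B(x,2h)|\,\big|\partial u(B(x,2h))\big| .\qquad∎$$

We now recall the Hessian measures of $\psi$ (see [6]). These are nonnegative Radon measures $\sigma_0,\dots,\sigma_d$ such that, for Borel sets $E$ and $\lambda>0$,

$$\big|\{y+\lambda x:\ x\in E,\ y\in\partial\psi(x)\}\big|=\sum_{r=0}^d\lambda^{d-r}\sigma_r(E). \tag{4}$$

Here $\sigma_0$ is Lebesgue measure and $\sigma_1$ is the distributional Laplacian of $\psi$.

If $E=B(x,s)$ and $\lambda=1/s$, the set on the left of (4) lies in a ball of radius $2$. Consequently

$$\sigma_r(B(x,s))\le Cs^{d-r}. \tag{5}$$

Let $\bar\psi(s)$ be the mean of $\psi$ over the sphere of radius $s$ about $x$. This is a convex function of $s$, with $\bar\psi(0)=\psi(x)$. Green's formula gives $\sigma_1(B(x,s))=\omega s^{d-1}\bar\psi'(s+)$, where $\omega$ is the area of the unit sphere. It follows that

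$$s^{1-d}\sigma_1(B(x,s))\ \text{ is nondecreasing in } s, \tag{6}$$

$$\sigma_1(B(x,s))\ge\omega s^{d-2}\big(\bar\psi(s)-\psi(x)\big). \tag{7}$$

**LEMMA 3.** *If $B(x,h)$ contains a $\delta$-chain of $p+1\ge2$ points, then for some $r\in\{1,\dots,d\}$*

$$\sigma_r(B(x,5h))\ge c\,p^2\delta^rh^{d-2r}. \tag{8}$$

**Proof.** By Lemma 2 and (4),

$$p^2\le C\sum_{r=0}^dh^{2r-d}\delta^{-r}\sigma_r(B(x,5h)).$$

The term $r=0$ is a constant. It is therefore enough to bound the term $r=1$ below by a positive constant.

The function $\psi-\ell_1$ is nonnegative and vanishes at $v^1$. It is at least $\delta$ on the halfspace

$$\{y:\langle\nabla\ell_2-\nabla\ell_1,\,y-v^2\rangle\ge0\}.$$

Since $|v^2-v^1|\le2h$, this halfspace contains at least a fixed fraction of the sphere of radius $4h$ about $v^1$. Applying (7) at $v^1$ gives $\sigma_1(B(x,5h))\ge c\delta h^{d-2}$, as required. ∎

**LEMMA 4.** *Let $0<\delta\le1$, $p\ge1$ and $h_k=L2^{-k}$. For $k\ge0$ let $X_k$ be a finite family of points of $B(0,L)$, with repetitions allowed. Suppose that*

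- *every ball of radius $h_k$ contains at most $L'$ members of $X_k$;*
- *for each $x\in X_k$, the ball $B(x,h_k)$ contains a $\delta$-chain of $p+1$ points.*

*Then $\sum_k\#X_k\le C\Psi(\delta,p)$, where $C$ depends only on $d$, $L$ and $L'$.*

**Proof.** Let $N_{k,r}$ be the number of members of $X_k$ satisfying (8) with $h=h_k$ and the index $r$. By Lemma 3, it suffices to bound $\sum_kN_{k,r}$ for each $r$.

Comparing (8) with (5) shows that

$$N_{k,r}=0\quad\text{unless}\quad h_k\ge c\,\delta p^{2/r}. \tag{9}$$

The balls $B(x,5h_k)$, $x\in X_k$, have bounded overlap and lie in $B(0,6L)$. Summing (8) over them, and using also $\#X_k\le Ch_k^{-d}$, we find

$$N_{k,r}\le C\min\{h_k^{-d},\ p^{-2}\delta^{-r}h_k^{2r-d}\}. \tag{10}$$

We distinguish four cases.

1. *$r<d/2$.* Sum the second expression in (10) over the range (9). This is a geometric series, with sum at most $C(\delta p^{2/r})^{-(d-r)}$.

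2. *$r>d/2$.* The two expressions in (10) agree when $h_k=\delta^{1/2}p^{1/r}$, and their minimum decreases geometrically on either side of this value. The sum is at most $C\delta^{-d/2}p^{-d/r}\le C\delta^{-d/2}/p$.

3. *$r=d/2$ and $d\ge4$.* By (9) and (10), the sum is at most $C\delta^{-d/2}p^{-2}\log(2/\delta)$. If $p\ge\log(2/\delta)$, this is at most $C\delta^{-d/2}/p$. Otherwise its ratio to the term $(\delta p^2)^{-(d-1)}$ of $\Psi$ is at most $C\delta^{d/2-1}\log^{2d-3}(2/\delta)$, which is bounded.

4. *$r=1$ and $d=2$.* Here (10) would lose a logarithm. We remove it by means of (6); the resulting estimate is akin to the weak-type inequality for functions of bounded variation in [5]. Put

$$g_k(x)=\int e^{-|x-y|/h_k}\,d\sigma_1(y)=\int_0^\infty\sigma_1(B(x,sh_k))\,e^{-s}\,ds .$$

This is finite by (5), and we may assume it is positive. By (6) and the triangle inequality,

$$g_k\ge2g_{k+1},\qquad g_k(y)\le e^{|x-y|/h_k}g_k(x).$$

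Every point $x$ counted by $N_{k,1}$ satisfies $g_k(x)\ge\eta$, where $\eta=cp^2\delta$. Let $\chi(s)=\min\{s,1/s\}^{1/2}$. For such an $x$ and any $y$,

$$\frac{\eta}{g_k(x)}\le\chi\Big(\frac{g_k(x)}\eta\Big)\le e^{|x-y|/(2h_k)}\chi\Big(\frac{g_k(y)}\eta\Big).$$

Integrating against $e^{-|x-y|/h_k}d\sigma_1(y)$ gives

$$\eta\le\int e^{-|x-y|/(2h_k)}\,\chi\Big(\frac{g_k(y)}\eta\Big)\,d\sigma_1(y). \tag{11}$$

The assumptions on $X_k$ imply

$$\sum_{x\in X_k}e^{-|x-y|/(2h_k)}\le Ce^{-|y|/(4L)}.$$

Also $\sum_k\chi(g_k(y)/\eta)\le C$, because $g_k\ge2g_{k+1}$. Summing (11) over $x$ and $k$, and using (5), we obtain

$$\eta\sum_kN_{k,1}\le C\int e^{-|y|/(4L)}\,d\sigma_1(y)\le C .$$

So the sum is at most $C/(p^2\delta)\le C\Psi(\delta,p)$. ∎

**Proof of Theorem 1(a).** Fix a facet of $T$ and put $L=\max\{A,n\}$. Form $X_k$ by taking one point from the base of each split cone in this facet that was obtained by $kd,\dots,kd+d-1$ bisections.

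These bases have diameter at most $h_k$ and volume at least $ch_k^d$. No point is interior to more than $d$ of them. Hence the first assumption of Lemma 4 holds, and Lemma 1 supplies the second.

Thus at most $C\Psi(\varepsilon,p)$ cones are split. Each split creates two cones, each cone receives at most $p$ cuts, and $\Psi(\varepsilon,p)\ge1$. ∎

**Remark 1.** For $n\ge4$ the Euclidean longest-side rule can produce degenerating simplices [1, 10]. Theorem 1(b) applies to this rule in every dimension, but we claim Theorem 1(a) for it only when $n\le3$.

## 4. SHARPNESS OF THE ESTIMATE

The $r$-th term of the sum in (2) comes from a slightly rounded face of $D$ of dimension $d-r$. Every cone near this face needs many cuts until the cone is as narrow as the rounded part.

Choose coordinates so that a facet $F$ of $T$ lies in the hyperplane $x_n=1$, which we identify with $\mathbb R^d$. Then $B(0,1)\subset F\subset B(0,n)$. For $I\subset\{1,\dots,d\}$, let $\pi_I$ be the projection onto the coordinates in $I$. We shall use the convex 1-Lipschitz function

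$$\Phi_h(w)=\begin{cases}|w|^2/(2h),&|w|\le h,\\ |w|-h/2,&|w|\ge h.\end{cases}$$

**LEMMA 5.** *Let $I$ have $r\ge1$ elements, and let $a\in\pi_IF$, $h>0$ and $0<\beta\le1$. There is an admissible problem, with $D$ a polytope, having the following property for every $p$-halfspace bound.*

*Suppose a set $S\subset F$ with $\pi_IS\supset B(a,\beta h)$ is covered by bases of deleted cones, these bases lying in $F$. Then those cones together use at least $c(\beta^2h/\varepsilon)^{r/2}$ halfspaces.*

**Proof.** Put $G(x)=\Phi_h(\pi_Ix-a)$, so that $0\le G\le2n$ on $F$. Take finitely many affine functions $\langle s_i,x\rangle+b_i$, supporting $G$ at points of $F$, whose maximum is at least $G-\varepsilon$ on $F$. They satisfy $|s_i|\le1$ and $|b_i|\le3n$.

Let $\kappa=1/(8n)$. Define $\varphi$ on $\mathbb R^n$ as the maximum of the gauge of $2T$ and the linear forms

$$\tfrac12x_n+\kappa\big(\langle s_i,x\rangle+b_ix_n\big),\qquad(x,x_n)\in\mathbb R^d\times\mathbb R .$$

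These forms have norm at most $1$. Hence the polytope $D=\{\varphi\le1\}$ satisfies $B\subset D\subset2T\subset RB$. Moreover,

$$\tfrac12+\kappa G-\varepsilon\le\varphi\le\tfrac12+\kappa G\le1\quad\text{on }F. \tag{12}$$

Take $f=-\varphi$. The record equals $-1$ from the start. The ancestors of a deleted cone $M$ were split, so its own bound must satisfy $\alpha(M)\ge-1-\varepsilon$.

Therefore, for each $v$ in the base of $M$, one of the halfspaces of $M$ excludes the point $(1+2\varepsilon)z(v)$. We say that this halfspace *serves* $v$.

A halfspace that serves some point contains $D\cap M$ but not $M$. It can thus be written $\{\langle t,\cdot\rangle\le1\}$, with $\langle t,\cdot\rangle\le\varphi$ on $M$. If it serves $v$, then

$$\langle t,v\rangle>\frac{\varphi(v)}{1+2\varepsilon}\ge\varphi(v)-2\varepsilon .$$

Suppose it serves two points $v,v'$ whose projections lie in $B(a,h)$. Evaluating $\langle t,\cdot\rangle$ at their midpoint and using (12), we get

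$$\frac{\kappa\,|\pi_I(v-v')|^2}{8h}=\kappa\Big(\frac{G(v)+G(v')}2-G\Big(\frac{v+v'}2\Big)\Big)<3\varepsilon .$$

So each halfspace accounts for a subset of $B(a,\beta h)$ of diameter at most $C\sqrt{h\varepsilon}$. These subsets cover the ball, and a comparison of volumes finishes the proof. ∎

**Proof of Theorem 1(b).** A cone uses at most $p$ halfspaces, so only the number of halfspaces has to be estimated. Since (2) has a bounded number of terms, we may treat each term separately.

For the first term, apply Lemma 5 with $r=d$, $a=0$, $h=\beta=1$ and $S=F$. It gives at least $c\,\varepsilon^{-d/2}$ halfspaces. This part of the argument is valid for any way of subdividing the cones.

Now let $1\le r<d/2$. Put

$$\theta=\binom dr^{-1/2},\qquad\beta=\frac\theta{4d},\qquad h=\Lambda\,\varepsilon p^{2/r}.$$

Here the constant $\Lambda$ is so large that the number given by Lemma 5 exceeds $p$.

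For a simplex $S$, let $\rho(S)$ be the largest radius of an $r$-dimensional ball contained in $S$. If $h\ge\rho(F)$, the $r$-th term of (2) is bounded by a constant and is absorbed by the first term. So assume $h<\rho(F)$.

Consider the infinite tree of bases that the prescribed rule produces from $F$. Let $\mathcal P$ consist of those bases $S$ with $\rho(S)\le h$ all of whose ancestors have $\rho>h$. By exhaustiveness and König's lemma, $\mathcal P$ is a finite subdivision of $F$. Each half of a bisected simplex contains a homothetic copy of that simplex with ratio $1/2$. Hence $\rho(S)>h/2$ for all $S\in\mathcal P$.

Fix $S\in\mathcal P$. By John's theorem, $S$ contains an ellipsoid $E$ whose $d$-fold dilate about its centre contains $S$. Let $e_1\ge\dots\ge e_d$ be the semiaxes of $E$. Then $e_r\le\rho(S)\le de_r$, and so

$$\frac h{2d}\le e_r\le h,\qquad|S|\le C\,e_1\cdots e_r\,h^{d-r}. \tag{13}$$

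Let $U$ be the linear space spanned by the $r$ longest axes. By the Cauchy–Binet formula there is a set $I=I(S)$ of $r$ coordinates for which the restriction of $\pi_I$ to $U$ has determinant at least $\theta$ in absolute value. Its singular values are at most $1$, so each of them is at least $\theta$.

It follows that $\pi_IE$ has $r$-dimensional volume at least $ce_1\cdots e_r$, and that it contains the ball of radius $\theta e_r$ about its centre. Let $Y(S)$ be $\pi_IE$ shrunk by the factor $1/2$ about this centre. By (13),

$$|Y(S)|\ge c\,|S|\,h^{-(d-r)},\qquad\pi_IS\supset B(a,\beta h)\quad\text{for all }a\in Y(S).$$

The volumes of the sets $Y(S)$ add up to at least $ch^{-(d-r)}$. Each of them lies in one of the $\binom dr$ bounded sets $\pi_IF$. Consequently there is a single pair $(I,a)$ such that $I(S)=I$ and $a\in Y(S)$ for at least $ch^{-(d-r)}$ members $S$ of $\mathcal P$.

Take the problem of Lemma 5 for this pair, and let $S$ be one of these members. No cone whose base contains $S$ can be deleted, since it has only $p$ halfspaces. So the cone over $S$ is generated and split, and its deleted descendants together use more than $p$ halfspaces.

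Different members of $\mathcal P$ have different descendants. The total number of halfspaces is therefore at least

$$cp\,h^{-(d-r)}\ge cp\,(\varepsilon p^{2/r})^{-(d-r)}.\qquad∎$$

**Remark 2.** The bound of [15] also rests on one halfspace per cone, found by linear programming (see [16, Remark 2]). Theorem 1(b) therefore applies to it with $p=1$. Under a prescribed regular rule, the linear programs cannot improve the worst-case number of cones by more than a constant factor. Splitting rules that depend on the data are outside the scope of Theorem 1(b).

## 5. CASE WHERE THE CONES ARE REPLACED BY CUBES

Let $K\subset Q_0=[-1,1]^n$ be a convex body containing a ball of a fixed radius $\varrho\le1/4$. The procedure SplitReduce of [2] starts from $Q_0$. A cube $Q$ becomes a leaf if there are at most $p$ halfspaces whose intersection $P$ satisfies

$$K\cap Q\subset P\cap Q\subset K+\varepsilon B .$$

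In that case a smallest such family is stored. Otherwise $Q$ is divided into $2^n$ equal cubes. The *size* of the result is the number of cubes plus the number of stored halfspaces. An approximate membership query is answered by locating a leaf and testing its halfspaces.

**THEOREM 2.** *Let $0<\varepsilon\le1$, and let $p$ be an integer with $1\le p\le\varepsilon^{-d/2}$. For every $K$ as above the size is at most $Cp\Psi(\varepsilon,p)$. For some polytope $K$, depending on $\varepsilon$ and $p$, it is at least $cp\Psi(\varepsilon,p)$. The constants depend only on $n$ and $\varrho$.*

**Proof.** I. *Upper estimate.* Translate and scale so that $B\subset K\subset RB$, with $R=2\sqrt n/\varrho$. This changes $\varepsilon$ by a constant factor. Let $\varphi$ be the gauge of $K$.

A divided cube $Q$ meets $K$ without being contained in it, so it contains a point $z\in\partial K$. Apart from a bounded number of cubes, $Q$ has diameter at most $1/(2\sqrt n)$. It then lies in one of the $2n$ convex regions

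$$2RB\cap\{\pm x_i\ge1/(2\sqrt n)\}.$$

By symmetry, consider the region for $+x_n$. On it the central projection $\pi(x)=x/x_n$ is bounded and Lipschitz. Let $\psi$ be the restriction of $\varphi$ to $\{x_n=1\}$.

Since $Q$ is not a leaf, we can choose successively points $q^1,\dots,q^{p+1}\in Q$ and normals $t^j\in\partial\varphi(q^j)$ such that

$$\operatorname{dist}(q^j,K)>\varepsilon,\qquad\langle t^i,q^j\rangle\le1\quad(i<j).$$

The first inequality implies $\varphi(q^j)\ge1+\varepsilon/R$. Dividing by the last coordinate of $q^j$, we see that the points $\pi(q^j)$ form an $\varepsilon/(2R^2)$-chain for $\psi$.

Represent $Q$ by the point $\pi(z)$, and let $X_k$ consist of the representatives of the divided cubes of generation $k$ in this region. For a large enough constant $L$, the second assumption of Lemma 4 holds.

The first assumption holds too. Indeed, $z=\pi(z)/\varphi(\pi(z))$ depends on $\pi(z)$ in a Lipschitz manner. So cubes of generation $k$ represented in a ball of radius $h_k$ all lie in a ball of radius $Ch_k$, and their number is bounded.

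By Lemma 4, at most $C\Psi(\varepsilon,p)$ cubes are divided. This gives the upper estimate.

II. *Lower estimate.* We may assume $\varepsilon\le1/4$. Let $1\le r\le d$, and let $h\in[4\varepsilon,1]$ be a power of $2$. Put $a=(h/2,\dots,h/2)\in\mathbb R^r$ and

$$K=\big\{x\in Q_0:\ x_n\le h/2-\tfrac14\Phi_h\big((x_1,\dots,x_r)-a\big)\big\}.$$

This body contains the ball of radius $1/3$ about $(a,0,\dots,0,-1/2)$.

There are $(2/h)^{d-r}$ dyadic cubes of the form $Q=[0,h]^r\times Q'\times[0,h]$. For such a cube let $y$ be the centre of $Q'$, and consider the points

$$q(w)=\Big(w,\ y,\ \frac h2-\frac{|w-a|^2}{8h}+2\varepsilon\Big),\qquad w\in B(a,h/2).$$

They lie in $Q$, at distance greater than $\varepsilon$ from $K$. If $|w-w'|\ge8\sqrt{h\varepsilon}$, the midpoint of $q(w)$ and $q(w')$ belongs to $K$.

Select at least $c(h/\varepsilon)^{r/2}$ points $w$ separated by this distance. Each corresponding $q(w)$ must be excluded by a halfspace stored in a leaf containing it. A stored halfspace cannot exclude two such points of its leaf, since it contains their midpoint.

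For $r=d$ and $h=1$, this already gives $c\,\varepsilon^{-d/2}$ halfspaces.

For $r<d/2$, choose $h$ between $\Lambda\varepsilon p^{2/r}$ and $2\Lambda\varepsilon p^{2/r}$, with $\Lambda\ge4$ so large that more than $p$ points are selected. If this makes $h>1$, the $r$-th term of (2) is bounded and may be ignored. Otherwise each cube $Q$ and all its ancestors are divided, and the leaves inside $Q$ store more than $p$ halfspaces. The size is then at least $cp(\varepsilon p^{2/r})^{-(d-r)}$.

Finally, the argument is unchanged if $K$ is replaced by a polytope inside it that contains a ball of radius $1/4$ and the finitely many midpoints used. ∎

**Remark 3.** Let $p$ be of order $\varepsilon^{-d/\alpha}$, with $\alpha\ge2$. By Theorem 2 and the computation in the Corollary, SplitReduce has the optimal size $O(\varepsilon^{-d/2})$ for all $\alpha\le18$, where [2] reaches $\alpha\le8$.

For $\alpha\ge18$, the inequality $r+2d^2/(\alpha r)\ge2d\sqrt{2/\alpha}$ shows that the exponent of $1/\varepsilon$ in the size is at most

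$$d\Big(1-\frac{2\sqrt{2\alpha}-3}{\alpha}\Big).$$

The lower bound in [2, Theorem 3] is this number minus one, and (2) gives the exact value. This determines the performance of SplitReduce itself. A different structure, built from ellipsoids, already attains optimal size with logarithmic query time [3].

## REFERENCES

[1] K. A. Adiprasito, D. Kalmanovich and Y. Solomon. *Degenerating orbits of the longest edge bisection process.* arXiv:2609.08846.

[2] S. Arya, G. D. da Fonseca and D. M. Mount. *Approximate polytope membership queries.* SIAM J. Comput. 47 (2018), 1–51; arXiv:1604.01183.

[3] S. Arya, G. D. da Fonseca and D. M. Mount. *Optimal approximate polytope membership.* Proc. 28th ACM–SIAM Symp. on Discrete Algorithms (2017); arXiv:1612.01696.

[4] S. Arya, G. D. da Fonseca and D. M. Mount. *Optimal area-sensitive bounds for polytope approximation.* arXiv:2306.15648.

[5] A. Cohen, R. DeVore, P. Petrushev and H. Xu. *Nonlinear approximation and the space $BV(\mathbb R^2)$.* Amer. J. Math. 121 (1999), 587–628.

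[6] A. Colesanti and D. Hug. *Hessian measures of semi-convex functions and applications to support measures of convex bodies.* Manuscripta Math. 101 (2000), 209–238.

[7] R. M. Dudley. *Metric entropy of some classes of sets with differentiable boundaries.* J. Approx. Theory 10 (1974), 227–236.

[8] R. Horst, N. V. Thoai and H. P. Benson. *Concave minimization via conical partitions and polyhedral outer approximation.* Math. Programming 50 (1991), 259–274.

[9] G. K. Kamenev. *A class of adaptive algorithms for approximating convex bodies by polyhedra.* Comput. Math. Math. Phys. 32 (1992), 114–127.

[10] S. Korotov. *The longest-edge bisection algorithm may produce degenerating tetrahedra.* arXiv:2608.23139.

[11] J. M. Maubach. *Local bisection refinement for $n$-simplicial grids generated by reflection.* SIAM J. Sci. Comput. 16 (1995), 210–227.

[12] F. M. Pirani. *DC decompositions and cutting-plane approximation: geometry and complexity.* arXiv:2609.28319.

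[13] I. G. Rosenberg and F. Stenger. *A lower bound on the angles of triangles constructed by bisecting the longest side.* Math. Comp. 29 (1975), 390–395.

[14] G. Rote. *The convergence rate of the sandwich algorithm for approximating convex functions.* Computing 48 (1992), 337–361.

[15] N. V. Thoai and H. Tuy. *Convergent algorithms for minimizing a concave function.* Math. Oper. Res. 5 (1980), 556–566.

[16] H. Tuy and N. Q. Thai. *Minimizing a concave function over a compact convex set.* Acta Math. Vietnam. 8 (1983).
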